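# Possibilistic Answer Set Programs Have Linear-Size Classical Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bauters, Schockaert, De Cock and Vermeir simulate a possibilistic normal program of size $m$ by a classical program of size $O(mK)$, which finds the answer sets whose certainty degrees lie on a chosen scale of $K$ values. We show that a classical program of size $O(m)$ suffices to describe all real-valued answer sets, however many different weights occur. Its answer sets correspond one-to-one to the cells of a partition of the possibilistic answer sets into explicitly given, relatively open polytopes. We then consider simulations that list the individual answer sets on a scale which contains 0, 1 and the weights and is closed under $c\mapsto 1-c$. For $n$ atoms we achieve size $O\big(m+n\log K+m\log K/\log(m\log K)\big)$, and we prove this optimal for every $K$ when $m\ge 4n$ is polynomial in $n$ and one decoding map serves all programs with these parameters. The constructions also cover constraints and strong disjunction, and they map normal programs to normal programs.

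## 1 Introduction

In answer set programming (ASP), a problem is described by rules whose stable models are its solutions (Gelfond and Lifschitz, 1988). Possibilistic ASP (PASP) adds a certainty weight to every rule (Nicolas et al., 2006). Bauters et al. (2010) proposed a semantics for PASP in which $\mathit{not}\ a$ holds to the degree that $a$ is not certain. They characterized it by a reduct, and derived a simulation in classical ASP (their Propositions 5–8). The semantics was later extended to disjunctive programs (Bauters et al., 2015).

That simulation fixes a scale of $K$ degrees and copies each rule once for every positive degree up to its weight. It can therefore multiply the size of the program by $K-1$, and, as its authors note, it finds only the answer sets on the scale. Take the program $P_1$:

$$\mathbf{1{:}}\ \mathit{train}\leftarrow \mathit{not}\ \mathit{car}\qquad \mathbf{1{:}}\ \mathit{car}\leftarrow \mathit{not}\ \mathit{train}\qquad \mathbf{0.7{:}}\ \mathit{late}\leftarrow \mathit{car}.$$

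A commuter takes the train or the car, and is fairly certain to be late in the second case. The answer sets are

$$V_t=\{\mathit{train}^{1-t},\ \mathit{car}^{t},\ \mathit{late}^{\min(t,0.7)}\},\qquad t\in[0,1].$$

No finite scale contains them all. Yet they fall into just five cases, according to how $t$ compares with $0$, $0.7$ and $1$.

We show that a classical program can work with such comparisons directly. For a program of size $m$ over $n\le m$ atoms, possibly with constraints and strong disjunction, we obtain the following.

1. A classical program of size $O(m)$ describes all real-valued answer sets, with exactly one classical answer set for each cell of a partition into relatively open polytopes (Proposition 3).
2. The answer sets on any finite scale can be listed, using one output atom for each atom and positive degree as Bauters et al. do, in size $O(m+nK)$ instead of $O(mK)$ (Proposition 4).
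3. Suppose the scale contains 0, 1 and the weights and is closed under $c\mapsto1-c$. With a more compact output, the size drops to
$$O\Big(m+n\log K+\frac{m\log K}{\log(m\log K)}\Big),$$
which is $O(m+n\log K)$ when $K$ is polynomial in $m$ (Proposition 5). For $4n\le m\le n^{O(1)}$ and every $K$, this is optimal among simulations whose decoding depends only on $n$, $m$ and the scale (Proposition 6).

Binary notation for the degrees does not give these bounds directly, since each comparison then costs about $\log K$ rules. Our main tool makes a comparison between real numbers cost a constant number of rules, without creating duplicate solutions.

Section 2 fixes notation. Section 3 characterizes possibilistic answer sets by an unweighted reduct, and Section 4 shows how normal programs can reason about the order of real numbers. Section 5 combines the two into the linear simulation, and Section 6 determines the optimal size on finite scales. We end with related work and conclusions.

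## 2 Preliminaries

Logarithms are to base 2.

### 2.1 Answer Set Programs (ASP)

A *rule* $r$ has the form

$$h_1\vee\dots\vee h_k\leftarrow b_1,\dots,b_p,\mathit{not}\ c_1,\dots,\mathit{not}\ c_q .$$

Its three sets of atoms are denoted by $\mathit{head}(r)$, $\mathit{pos}(r)$ and $\mathit{neg}(r)$. It is a *constraint* if $k=0$. A *program* $Q$ is a finite set of rules, and it is *normal* if $k\le1$ throughout. Admitting constraints in normal programs is harmless, as $\leftarrow\mathit{body}$ can be replaced by $z\leftarrow\mathit{body},\mathit{not}\ z$ with $z$ fresh. The *size* $\|Q\|$ is the number of rules plus the number of atom occurrences.

A set $M$ of atoms is an *answer set* of $Q$ if it is a minimal model of the reduct $Q^M=\{\mathit{head}(r)\leftarrow\mathit{pos}(r)\mid r\in Q,\ \mathit{neg}(r)\cap M=\emptyset\}$.

We build programs in layers. A *module* is a program with designated input atoms, which occur in none of its heads. Its *solutions* on a set $J$ of input atoms are its answer sets after $J$ is added as facts. A *test* is a module with at most one solution on every input, and it *accepts* the inputs on which it has one. We use the splitting theorem (Lifschitz and Turner, 1994) in the following form. If no head atom of $Q_2$ occurs in $Q_1$, then the answer sets of $Q_1\cup Q_2$ are exactly the solutions of $Q_2$ on the answer sets of $Q_1$.

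Three standard normal modules have linear size.

* *Guessing.* The rules $a\leftarrow\mathit{not}\ a'$ and $a'\leftarrow\mathit{not}\ a$ give one solution for each truth value of $a$.
* *Circuits.* A Boolean circuit is evaluated by non-recursive rules with a unique solution. A constraint on its output turns it into a test.
* *Acyclicity* (see Gebser et al., 2020; Bomanson et al., 2016). Suppose each arc $e=(u,v)$ of a digraph is switched on by an input atom $\mathit{on}_e$. Take the rules $\mathit{ok}_e\leftarrow\mathit{not}\ \mathit{on}_e$ and $\mathit{ok}_e\leftarrow\mathit{ok}_u$. For each vertex $v$ with incoming arcs $e_1,\dots,e_j$, add $\mathit{ok}_v\leftarrow\mathit{ok}_{e_1},\dots,\mathit{ok}_{e_j}$ and $\leftarrow\mathit{not}\ \mathit{ok}_v$. All atoms $\mathit{ok}_v$ are derivable iff the active arcs admit a topological order. So this test accepts iff the active arcs form no cycle.

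### 2.2 Possibilistic ASP (PASP)

A *possibilistic program* $P$ over a set $A$ of $n\ge1$ atoms is a finite set of rules $r$, each with a weight $w_r\in(0,1]$. Size is measured as above. Throughout, $m$ is an integer with $m\ge\max(\|P\|,n,2)$.

A *valuation* is a map $A\to[0,1]$, and valuations are ordered pointwise. With $\max\emptyset=0$, put

$$\eta_r(U)=\max\{U(h)\mid h\in\mathit{head}(r)\},$$
$$\beta_r(U,V)=\min\big(\{w_r\}\cup\{U(b)\mid b\in\mathit{pos}(r)\}\cup\{1-V(c)\mid c\in\mathit{neg}(r)\}\big).$$

**Definition 1.** *A valuation $U$ is a model of the reduct $P^V$ if $\eta_r(U)\ge\beta_r(U,V)$ for all $r\in P$. A valuation $V$ is an answer set of $P$ if it is a minimal model of $P^V$. We write $AS(P)$ for the set of answer sets, and $AS_C(P)$ for those with all values in $C$.*

Bauters et al. (2010, 2015) define answer sets through possibility distributions $\pi:2^A\to[0,1]$. They impose the inequalities of Definition 1 on the necessities $N_\pi(a)=1-\max\{\pi(I)\mid a\notin I\}$, and ask that $V=N_\pi$ for a pointwise maximal solution $\pi$. Reading a head as a maximum is what they call *strong* disjunction.

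The two formulations agree. To see this, let $\pi_U(I)=\min\{1-U(a)\mid a\notin I\}$, with $\min\emptyset=1$. Then $N_{\pi_U}=U$ and $\pi\le\pi_{N_\pi}$, and both maps $U\mapsto\pi_U$ and $\pi\mapsto N_\pi$ reverse the order. Hence the maximal solutions are the distributions $\pi_U$ with $U$ a minimal model. Constraints, in Definition 1, simply discard the answer sets that give their body a positive degree.

A *symmetric scale* is a finite set $C\subseteq[0,1]$ that contains 0 and 1 and is closed under $c\mapsto1-c$.

## 3 An unweighted reduct

The reduct $P^V$ still carries numerical weights. We replace it by a classical program that records only which rules hold with equality.

**Definition 2.** *A rule $r$ with nonempty head is tight under $V$ if $\eta_r(V)=\beta_r(V,V)$. Let $\mathit{Top}_r=\{h\in\mathit{head}(r)\mid V(h)=\eta_r(V)\}$. The classical program $D_V$ consists of the facts $a\leftarrow$ with $V(a)=0$ and the rules $\bigvee\mathit{Top}_r\leftarrow\mathit{pos}(r)$ with $r$ tight.*

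**Example 1.** Under $V_{0.9}$ all rules of $P_1$ are tight, and we get the rules $\mathit{train}\leftarrow$, $\mathit{car}\leftarrow$ and $\mathit{late}\leftarrow\mathit{car}$. Their only model contains every atom. If the degree of $\mathit{late}$ is raised to $0.8$, the third rule is no longer tight and $\{\mathit{train},\mathit{car}\}$ becomes a model.

The following characterization adapts the unfounded-set test for disjunctive programs (Leone et al., 1997).

**Proposition 1.** *A valuation $V$ is an answer set of $P$ iff $V$ is a model of $P^V$ and no proper subset of $A$ is a model of $D_V$.*

*Proof.* Assume that $V$ is a model of $P^V$.

Let $U\le V$ be a different model of $P^V$, and put $I=\{a\mid U(a)=V(a)\}\ne A$. This set contains all atoms with $V(a)=0$. If $r$ is tight and $\mathit{pos}(r)\subseteq I$, then
$$\eta_r(U)\ge\beta_r(U,V)=\beta_r(V,V)=\eta_r(V).$$
So some head atom $h$ satisfies $U(h)\ge\eta_r(V)\ge V(h)\ge U(h)$, and it lies in $\mathit{Top}_r\cap I$. Thus $I$ is a model of $D_V$.

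Conversely, let $I\subsetneq A$ be a model of $D_V$. Let $t$ be the maximum of $V$ on $A\setminus I$, so that $t>0$, and let $Z=\{a\notin I\mid V(a)=t\}$. Let $t'$ be the largest number below $t$ among $0$ and the values $\beta_r(V,V)$. Define $U$ to be $t'$ on $Z$ and $V$ elsewhere. Suppose $U$ violates the inequality for $r$. Then
$$\eta_r(U)<\beta_r(U,V)\le\beta_r(V,V)\le\eta_r(V).$$
The value of the head has dropped, so $\emptyset\ne\mathit{Top}_r\subseteq Z$, $\eta_r(V)=t$ and $\eta_r(U)\ge t'$. By the choice of $t'$ we get $\beta_r(V,V)=t$, so $r$ is tight. Every $b\in\mathit{pos}(r)$ has $U(b)>t'$, and hence $b\notin Z$. As also $V(b)\ge t$, it follows that $b\in I$. Then $I$ violates the rule of $D_V$ obtained from $r$, a contradiction. So $U$ is a model of $P^V$, and $V$ is not minimal. ∎

## 4 Comparing real numbers in classical ASP

By Proposition 1, being an answer set depends only on the outcomes of certain comparisons. A classical program can guess these outcomes. It must then verify that some real numbers produce them, and it must do so in linear size and in only one way. We first show how to run a restricted kind of sequential algorithm.

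**Definition 3.** *A flowchart is a finite digraph of instructions, including a start and a halt instruction. The halt instruction has no outgoing arc. Every other instruction $u$ has either one outgoing arc, or a yes-arc and a no-arc together with a condition. A condition is an input atom, or a statement "$t$ has already been executed" for a fixed instruction $t\ne u$. The flowchart is single-pass if on every input its run halts without repeating an instruction.*

The digraph itself may have cycles, and the order of execution may depend on the input.

**Lemma 1.** *For a single-pass flowchart with $N$ instructions there is a normal module of size $O(N)$ that has exactly one solution on each input, and this solution marks exactly the executed instructions.*

*Proof.* Guess a set of *chosen* arcs. Mark the start instruction and every instruction entered by a chosen arc. Use a circuit to require the following:

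* every marked instruction other than halt has exactly one chosen outgoing arc, and unmarked instructions have none;
* if the condition of a marked instruction is an input atom, its chosen arc agrees with the input;
* if $u$ has the condition "$t$ has already been executed" and its yes-arc is chosen, then $t$ is marked.

In the last case, activate an extra arc $t\to u$. If instead the no-arc of $u$ is chosen and $t$ is marked, activate an extra arc $u\to t$. Finally, test that the chosen arcs and the active extra arcs together are acyclic. The total size is $O(N)$.

The arcs of the actual run pass these tests, since all chosen and active extra arcs point forward in time.

Now take any guess that passes. Following chosen arcs backwards from a marked instruction visits only marked instructions, and by acyclicity it ends at the start. So the chosen arcs form one simple path from start to halt, which contains all marked instructions. Active extra arcs join marked instructions, and by acyclicity they point forward along this path. Hence an instruction on the path with condition "$t$ has already been executed" takes its yes-arc exactly when $t$ occurs earlier on the path. By induction, the path is the actual run. ∎

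**Lemma 2.** *Let $G$ be a simple undirected graph with $N$ vertices and $N'$ edges, each edge switched on by an input atom. There is a normal module of size $O(N+N')$ with exactly one solution on each input. This solution marks a root and a spanning tree, oriented away from the root, in each connected component of the active subgraph.*

*Proof.* We write depth-first search as a single-pass flowchart. Let the vertices be $1,\dots,N$. For each vertex $x$, form a list consisting of $\mathit{enter}_x$, then $\mathit{scan}_{x,y}$ for all neighbours $y$ of $x$ in $G$, then $\mathit{back}_{x,y}$ for all these neighbours, and finally $\mathit{try}_{x+1}$. Let $\mathit{next}(x,y)$ be the entry after $\mathit{scan}_{x,y}$. The run starts at $\mathit{try}_1$ and halts at $\mathit{try}_{N+1}$.

| Instruction | Action |
|---|---|
| $\mathit{try}_x$ | if $\mathit{enter}_x$ has been executed, go to $\mathit{try}_{x+1}$, else to $\mathit{root}_x$ |
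| $\mathit{root}_x$ | go to $\mathit{enter}_x$ |
| $\mathit{enter}_x$ | go to the following entry of the list of $x$ |
| $\mathit{scan}_{x,y}$ | if edge $xy$ is active, go to $\mathit{look}_{x,y}$, else to $\mathit{next}(x,y)$ |
| $\mathit{look}_{x,y}$ | if $\mathit{enter}_y$ has been executed, go to $\mathit{next}(x,y)$, else to $\mathit{tree}_{x,y}$ |
| $\mathit{tree}_{x,y}$ | go to $\mathit{enter}_y$ |
| $\mathit{back}_{x,y}$ | if $\mathit{tree}_{y,x}$ has been executed, go to $\mathit{next}(y,x)$, else to the following entry of the list of $x$ |

When $x$ has scanned all its neighbours, $\mathit{tree}_{y,x}$ has been executed iff the search entered $x$ from $y$. So the $\mathit{back}$ instructions return control to the caller, or to the outer loop if $x$ is a root. The run is therefore the usual recursive depth-first search. Each vertex is entered once and passes once through its list, so no instruction is repeated. The executed $\mathit{root}$ and $\mathit{tree}$ instructions describe the required forest. There are $O(N+N')$ instructions, and Lemma 1 applies. ∎

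**Definition 4.** *Let $X$ be a finite set of variables, and let $W\subseteq[0,1]$ be a finite set of constants closed under $c\mapsto\bar c=1-c$. A term is a constant, a variable $x$, or its complement $\bar x$, with $\bar{\bar x}=x$. An assignment $v:X\to\mathbb R$ extends to terms by $v(c)=c$ and $v(\bar x)=1-v(x)$. Let $E$ be a set of pairs of terms, called comparisons. A pattern is a map $\sigma:E\to\{<,=,>\}$. The pattern of $v$ gives, for each $(s,t)\in E$, the relation between $v(s)$ and $v(t)$. Patterns of assignments are called realizable.*

**Proposition 2.** *There is a normal program $\mathit{Ord}(X,W,E)$ of size $O(|X|+|W|+|E|)$ with exactly one answer set for each realizable pattern, and no others. It has an atom for each outcome of each comparison, and these atoms display the pattern.*

*Proof.* Guess a pattern $\sigma$. Collect the following relations between terms: $s\mathrel\rho t$ and its mirror image $\bar t\mathrel\rho\bar s$ whenever $\sigma(s,t)=\rho$, and $c<c'$ for consecutive constants. Call the connected components of the collected equalities *classes*. Let $H$ be the digraph on the classes with an arc from the class of $s$ to that of $t$ for each collected relation $s<t$ or $t>s$. Loops count as cycles.

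We claim that $\sigma$ is realizable iff $H$ is acyclic. A realizing assignment is constant on classes and increases strictly along arcs, which gives one direction.

Suppose that $H$ is acyclic, and order the classes topologically. The constants then lie in different classes and appear in increasing order. We can therefore give the classes strictly increasing real values so that the class of each constant $c$ gets the value $c$. This defines a function $f$ on terms that satisfies all collected relations. By the mirror images, the function $t\mapsto1-f(\bar t)$ also satisfies all relations prescribed by $\sigma$. Hence so does the average
$$v(t)=\tfrac12\big(f(t)+1-f(\bar t)\big).$$
Since $v(c)=c$ and $v(\bar t)=1-v(t)$, this assignment realizes $\sigma$. The claim follows.

It remains to test $H$, whose vertex set depends on the guess. Apply Lemma 2 to the graph of potential equalities, dropping loops and merging parallel edges by an or-gate. This yields one rooted tree for each class, with no further choice. Now form a digraph $H'$ with two vertices $t^{\mathrm{in}}$ and $t^{\mathrm{out}}$ for each term $t$, and activate these arcs:

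* $t^{\mathrm{in}}\to s^{\mathrm{in}}$ and $s^{\mathrm{out}}\to t^{\mathrm{out}}$, if $s$ is the parent of $t$;
* $t^{\mathrm{in}}\to t^{\mathrm{out}}$, if $t$ is a root;
* $s^{\mathrm{out}}\to t^{\mathrm{in}}$, if $s<t$ or $t>s$ was collected.

Arcs of the first two kinds stay within a class and form no cycle. They lead from every in-vertex of a class, through the root, to every out-vertex of that class. Arcs of the third kind correspond to the arcs of $H$. So $H'$ has a cycle iff $H$ has one. There are $O(|X|+|W|+|E|)$ potential arcs, and the acyclicity test for $H'$ completes the program. ∎

## 5 Linear simulation with classical ASP

Comparing every head atom of a rule with every body atom would be too expensive. We therefore introduce a variable $y_r$ for the value of the head.

**Definition 5.** *Let $X_P=A\cup\{y_r\mid r\in P\}$, and let $W_P$ consist of 0, 1, the weights and their complements. The head terms of $r$ are its head atoms, or the single constant 0 if its head is empty. Its body terms are $w_r$, the atoms in $\mathit{pos}(r)$, and the complements of the atoms in $\mathit{neg}(r)$. The set $E_P$ contains $(a,0)$ and $(a,1)$ for all $a\in A$, and $(y_r,t)$ for every head or body term $t$ of each rule $r$.*

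*For a valuation $V$, let $V^*$ be its extension by $V^*(y_r)=\eta_r(V)$. Two answer sets $V_1,V_2$ of $P$ belong to the same cell if $V_1^*$ and $V_2^*$ have the same pattern on $E_P$.*

The sets $X_P$, $W_P$ and $E_P$ all have $O(m)$ elements.

**Example 2.** The five cells of $P_1$ consist of the valuations $V_t$ with $t=0$, $0<t<0.7$, $t=0.7$, $0.7<t<1$ and $t=1$, respectively.

**Lemma 3.** *There is a test $\mathit{Check}_P$ of size $O(m)$ on the patterns on $E_P$, normal if $P$ is normal, that accepts the pattern of an assignment $v$ iff $v=V^*$ for some $V\in AS(P)$.*

*Proof.* A circuit first requires the pattern to assert the following:

* (C1) $0\le a\le1$ for every atom $a$;
* (C2) $y_r$ is at least every head term of $r$, and equal to one of them;
* (C3) $y_r$ is at least some body term of $r$.

For the pattern of $v$, these conditions say exactly that $v=V^*$ for a valuation $V$ that is a model of $P^V$. The circuit also computes $\mathit{zero}_a$ (meaning $a=0$), $\mathit{top}_{r,h}$ (meaning $y_r=h$) and $\mathit{tight}_r$ (meaning that $y_r$ is at most every body term). Under (C1)–(C3), these atoms describe $D_V$.

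The last module has the following rules, for all $a\in A$, all $r$ with $\mathit{head}(r)=\{h_1,\dots,h_k\}\ne\emptyset$ and $\mathit{pos}(r)=\{b_1,\dots,b_p\}$, and all $h\in\mathit{head}(r)$:

$$f_{r,h_1}\vee\dots\vee f_{r,h_k}\leftarrow\mathit{tight}_r,f_{b_1},\dots,f_{b_p}$$
$$f_a\leftarrow\mathit{zero}_a\qquad\quad f_h\leftarrow f_{r,h}\qquad\quad f_{r,h}\leftarrow f_h,\mathit{top}_{r,h}$$
$$\leftarrow f_{r,h},\mathit{not}\ \mathit{top}_{r,h}\qquad\qquad\leftarrow\mathit{not}\ f_a .$$

For an input $J$ and a set $I\subseteq A$, put
$$M_I=J\cup\{f_a\mid a\in I\}\cup\{f_{r,h}\mid h\in I,\ \mathit{top}_{r,h}\in J\}.$$
The constraints and the rules $f_{r,h}\leftarrow f_h,\mathit{top}_{r,h}$ leave $M_A$ as the only possible solution. In the reduct with respect to $M_A$, the constraints $\leftarrow\mathit{not}\ f_a$ disappear, while $f_h$ and $f_{r,h}$ remain equivalent whenever $\mathit{top}_{r,h}\in J$. The models of this reduct between $J$ and $M_A$ are thus exactly the sets $M_I$ with $I$ a model of $D_V$. So $M_A$ is a solution iff no proper subset of $A$ is a model of $D_V$. Proposition 1 finishes the proof. ∎

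**Proposition 3.** *For every possibilistic program $P$, the classical program*
$$Q=\mathit{Ord}(X_P,W_P,E_P)\cup\mathit{Check}_P$$
*has size $O(m)$, and is normal if $P$ is normal. Its answer sets correspond one-to-one to the cells of $AS(P)$. Each cell is a relatively open convex polytope, defined by $O(m)$ equalities and strict inequalities between terms over $A$ that can be read from the corresponding answer set.*

*Proof.* By Proposition 2, Lemma 3 and splitting, $Q$ has exactly one answer set for each pattern $\sigma$ of some $V^*$ with $V\in AS(P)$, and no others. These patterns index the cells.

Fix such a $\sigma$. By Lemma 3, every assignment realizing $\sigma$ is $V^*$ for an answer set $V$. By (C2), $\sigma$ equates each $y_r$ with some head term. Substituting this term for $y_r$ in the relations of $\sigma$ gives a system over $A$ whose solution set is exactly the cell. This set is bounded by (C1). ∎

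The program $Q$ depends on the weights only through their positions in the ordered set $W_P$. Given these positions, it is constructed in polynomial time. Queries and finite scales are handled by adding comparisons.

**Proposition 4.** *Let $P$ be a possibilistic program. The following classical programs exist, and are normal if $P$ is normal.*

*(a) For a Boolean combination $\varphi$ of equalities and inequalities between atoms, their complements and constants in $[0,1]$: a program of size $O(m+|\varphi|)$ that has an answer set iff some $V\in AS(P)$ satisfies $\varphi$.*

*(b) For any set $C\subseteq[0,1]$ with $K$ elements: a program of size $O(m+nK)$ whose answer sets $M$ correspond one-to-one to the valuations $V\in AS_C(P)$. It has atoms $a_c$, for $a\in A$ and $c\in C\setminus\{0\}$, with $a_c\in M$ iff $V(a)\ge c$.*

*Proof.* For (a), add the comparisons of $\varphi$ to $E_P$, add its constants and their complements to $W_P$, and test $\varphi$ by a circuit.

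For (b), add the elements of $C$ and their complements to $W_P$, and add all pairs in $A\times C$ to $E_P$. A circuit requires every atom to equal an element of $C$ and computes the atoms $a_c$. The accepted realizable patterns are those of $V^*$ with $V\in AS_C(P)$, and such a pattern now determines $V$. ∎

## 6 Optimal simulation on finite scales

The term $nK$ in Proposition 4(b) is forced by the output atoms $a_c$. We now leave the representation of the output free.

**Definition 6.** *Fix $n$ atoms, a bound $m$ and a symmetric scale $C$. Consider the possibilistic programs over these atoms with size at most $m$ and weights in $C$. An exact simulation of size $s$ assigns to each such $P$ a classical program $Q_P$ of size at most $s$, over atoms numbered from $\{1,\dots,s\}$. In addition, there must be a single decoding map $\delta$, from subsets of $\{1,\dots,s\}$ to valuations, which for every $P$ maps the answer sets of $Q_P$ bijectively onto $AS_C(P)$.*

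The map $\delta$ may depend on $n$, $m$ and $C$. It may not depend on $P$, since it could then solve $P$ by itself. The simulation of Bauters et al. (2010), for normal programs, uses a decoding map of this kind.

We need a cheaper way to confine variables to a scale. Ajtai et al. (1983) showed that for every $N\ge2$ there is a network of $O(N\log N)$ comparators, constructible in polynomial time, that sorts any $N$ inputs. A comparator outputs the minimum and the maximum of its two inputs.

**Lemma 4.** *Let $S$ be a symmetric scale with $B$ elements, and let $z_1,\dots,z_N$ be variables. There are auxiliary variables, comparisons, and a normal test on their pattern, of total size $O((N+B)\log B)$, with the following properties.*

1. *An assignment to $z_1,\dots,z_N$ has an extension with an accepted pattern iff all its values lie in $S$. This extension is unique.*
2. *In that pattern, each $z_i$ is joined to the constant equal to its value by a path of comparisons with outcome $=$.*

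*Proof.* Split the variables into $\lceil N/B\rceil$ groups of at most $B$. Feed each group, together with all constants of $S$, into its own sorting network. Introduce variables for the two outputs of every comparator, and compare all pairs among its four terms. A circuit of constant size can then require the outputs to be the minimum and the maximum of the inputs. This determines all auxiliary variables uniquely. Also compare consecutive outputs of each network.

Add the facts $\mathit{pin}_c\leftarrow$ for $c\in S$. Add definite rules that propagate $\mathit{pin}$ in both directions along each of these comparisons whose outcome is $=$. Finally, add the constraints $\leftarrow\mathit{not}\ \mathit{pin}_{z_i}$. The result is a test of the stated size.

If it accepts the pattern of an assignment, each $z_i$ is joined by equalities to a constant, so its value is that constant. Conversely, suppose all $z_i$ have values in $S$. Each input of a comparator equals one of its outputs, so each input of a network is joined by equalities to an output of that network. Outputs with the same value are consecutive, and so are also joined by equalities. Hence $z_i$ is joined to the constant with the same value, and the test accepts. ∎

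Using Lemma 4 with $S=C$ would cost at least $K\log K$. Instead we write degrees in a large base $B$. Each digit is a real variable, so comparing two digits has constant cost however large $B$ is.

**Proposition 5.** *For all $n\le m$ and every symmetric scale $C$ with $K$ elements, there is an exact simulation of size*
$$O\Big(m+n\log K+\frac{m\log K}{\log(m\log K)}\Big).$$
*It maps normal programs to normal programs. Given $C$ as a list, both $Q_P$ and $\delta$ are computable in polynomial time.*

*Proof.* Write $C=\{c_0<\dots<c_{K-1}\}$, so that $1-c_i=c_{K-1-i}$. Put $L=m\log K$. Let $B'$ be the least integer that is at least $\max(2,\sqrt L)$ and has the same parity as $K$. Set
$$B=\min(K,B'),\qquad d=\lceil\log K/\log B\rceil,\qquad o=(B^d-K)/2 .$$
Then $o$ is a non-negative integer.

*Codes.* The code of $c_i$ is the $d$-digit base-$B$ expansion of $o+i$, where the digit $j$ is represented by $j/(B-1)$. These $B$ numbers form a symmetric scale $S$. The order of $C$ is the lexicographic order of the codes, and the codes are exactly the tuples in $S^d$ between the codes of 0 and 1. Moreover,
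$$o+(K-1-i)=B^d-1-(o+i),$$
so the code of $1-c_i$ is obtained by applying $x\mapsto1-x$ to every digit of the code of $c_i$.

*Construction.* Replace each variable of $X_P$ by a tuple of $d$ digit variables. Represent its complement by the tuple of complemented digit variables, and each constant in $W_P\subseteq C$ by its code. Replace every comparison in $E_P$ by the $d$ comparisons of corresponding digits. Apply Lemma 4 to $S$ and the $nd$ digits of the atoms. It is not applied to the digits of the variables $y_r$.

The program $Q_P$ has four layers:

1. the program of Proposition 2 for all these variables and comparisons, with constants $S$;
2. the test of Lemma 4;
3. circuits, of size $O(d)$ each, that compute the lexicographic outcome of every comparison in $E_P$;
4. $\mathit{Check}_P$, applied to these outcomes.

*Correctness.* Consider a real assignment whose pattern passes the tests. By Lemma 4, the tuple of each atom lies in $S^d$, and by (C1) it is a code. By (C2), the tuple of $y_r$ equals that of a head term, so it is a code as well. The assignment therefore encodes a map $v:X_P\to C$, and the lexicographic outcomes form the pattern of $v$. By Lemma 3, $v=V^*$ for some $V\in AS_C(P)$.

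Conversely, for $V\in AS_C(P)$ the assignment $V^*$ takes its values in $C$. Its encoding has exactly one extension to the auxiliary variables that passes the tests. So the accepted assignments correspond bijectively to $AS_C(P)$.

By part 2 of Lemma 4, the pattern of an accepted assignment determines all digits of the atoms, and hence $V$. Different accepted assignments thus have different patterns. By Proposition 2, they correspond bijectively to the answer sets of $Q_P$.

The map $\delta$ recovers the digits by following the equality paths of Lemma 4. The comparisons involved depend only on $n$, $m$ and $C$. Numbering their outcome atoms first makes $\delta$ independent of $P$. All steps take polynomial time.

*Size.* The program has size $O(dm+(nd+B)\log B)$. If $B=K$ then $d=1$. Otherwise $B\ge\sqrt L$, and $d\le1+2\log K/\log L$. In both cases $dm=O(m+L/\log L)$. Next, $d\log B\le\log K+\log B\le2\log K$, so $nd\log B=O(n\log K)$. Finally, $B=O(\sqrt L)$ gives $B\log B=O(L/\log L)$. ∎

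Each of the three terms is necessary.

**Proposition 6.** *Fix an integer $\kappa\ge2$. Let $n$ be sufficiently large, let $4n\le m\le n^\kappa$, and let $C$ be any symmetric scale, with $K$ elements. The least size of an exact simulation is*
$$\Theta\Big(m+n\log K+\frac{m\log K}{\log(m\log K)}\Big),$$
*with constants that depend only on $\kappa$. The lower bound holds even if only normal programs without constraints must be simulated, $Q_P$ may be disjunctive, and neither $Q_P$ nor $\delta$ need be computable.*

*Proof.* The upper bound is Proposition 5. For the lower bound, put
$$p=\lfloor(n-1)/2\rfloor,\qquad q=2\kappa+1,\qquad \ell=\Big\lfloor\frac{m}{4(q+2)}\Big\rfloor .$$
Consider the programs that consist of the rules
$$\mathbf{1{:}}\ x_i\leftarrow\mathit{not}\ x_i'\qquad\quad\mathbf{1{:}}\ x_i'\leftarrow\mathit{not}\ x_i\qquad(1\le i\le p)$$
and of $\ell$ rules $w_J{:}\ z\leftarrow\{x_i\mid i\in J\}$. Here the sets $J$ are distinct $q$-element subsets of $\{1,\dots,p\}$, and $w_J\in C\setminus\{0\}$. Each such program has size $6p+\ell(q+2)\le m$.

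In its answer sets the values $V(x_i)$ are arbitrary, $V(x_i')=1-V(x_i)$, and
$$V(z)=\max_J\min\big(w_J,\ \min_{i\in J}V(x_i)\big).$$
There are $K^p$ answer sets on $C$. A program over $s$ atoms has at most $2^s$ answer sets, so an exact simulation has size $s\ge p\log K=\Omega(n\log K)$.

Now let $J$ be any $q$-element set, and take the answer set with $V(x_i)=1$ for $i\in J$ and $V(x_i)=0$ otherwise. It gives $z$ the value $w_J$ if the rule for $J$ is present, and 0 if it is absent. Different programs in the family therefore have different sets $AS_C(P)$. As $\delta$ is shared, they need different programs $Q_P$.

For large $n$ we have $\binom pq\ge n^{2\kappa}\ge m^2$. The number of programs in the family is then at least
$$\binom{m^2}{\ell}(K-1)^\ell\ \ge\ \big(m(K-1)\big)^\ell\ \ge\ (mK)^{\ell/2}.$$
A classical program of size at most $s$ over the atoms $1,\dots,s$ can be written as a word of length at most $s$ over $3s+1$ letters: a rule separator, and each atom in each of its three roles. So there are at most $(3s+2)^s$ such programs. With $L=m\log K$ and $\ell=\Omega(m)$, we obtain
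$$s\log(3s+2)=\Omega(m\log m+L).$$
This gives both $s=\Omega(m)$ and $s=\Omega(L/\log L)$. ∎

**Example 3.** Bauters et al. (2015) associate with a program the symmetric scale formed by its weights, their complements, $0$, $\frac12$ and $1$. Suppose $m=\Theta(n^2)$, and the rules have bounded length and pairwise different weights above $\frac12$. Then $K=\Theta(n^2)$, and copying rules for each degree gives size $\Theta(n^4)$. Proposition 4(b) gives size $O(n^3)$ with the same output atoms, and Proposition 5 gives size $O(n^2)$.

## 7 Related Work

The closest results are Propositions 7 and 8 of Bauters et al. (2010), which give the simulation of size $O(mK)$ for normal programs on a finite scale. The journal version (Bauters et al., 2015) adds classical negation and two readings of disjunction, and classifies the complexity of reasoning. Such classifications imply polynomial reductions between decision problems. They do not give linear size, or a one-to-one description of the solutions.

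For normal programs, the semantics coincides formally with fuzzy ASP based on the minimum and the negation $1-x$, as Bauters et al. (2010) point out. Mushthofa et al. (2014) translate finite-valued disjunctive fuzzy programs into classical ASP, with separate atoms for the truth degrees. Janssen et al. (2012) and Alviano and Peñaloza (2015) handle real degrees by translating into fuzzy logics and into satisfiability modulo theories, where the target language supplies the real numbers. These approaches support Łukasiewicz connectives, which ours does not. We know of no earlier linear-size translation of PASP into plain ASP for an unbounded number of degrees, and of no earlier matching size bounds.

Several of our ingredients are known. The idea behind Proposition 1 is that of unfounded sets (Leone et al., 1997), which Van Nieuwenborgh et al. (2007) used for fuzzy programs. Compact acyclicity tests are studied by Gebser et al. (2020) and Bomanson et al. (2016). Collapsing equal points before checking strict inequalities is standard for the point algebra (van Beek, 1992), and using two vertices for a variable and its negative is standard for octagonal constraints (Miné, 2006). Ulyantsev et al. (2016) use depth-first order to remove symmetric solutions from SAT encodings. Sorting as a way to verify many lookups at once appears in Gurevich and Shelah (1989), and Bomanson and Janhunen (2013) use sorting networks in ASP. The lower bound is a counting argument in the style of Shannon (1949). What we add is the duplicate-free linear encoding of Section 4, and its use to remove the cost of certainty degrees from the individual rules.

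## 8 Conclusions

All real-valued answer sets of a possibilistic program, with constraints and strong disjunction allowed, can be described by a classical program that is larger only by a constant factor. For listing the individual answer sets on a symmetric scale containing the weights, we determined the optimal size of an exact simulation up to a constant factor, for every scale size and for $4n\le m\le n^{O(1)}$.

These results concern program size, and we make no claim about solver running times. In particular, the sorting networks of Section 6 have very large constants, although the linear simulation does not use them. The weak disjunction of Bauters et al. (2015), under which the certainty of a clause is not determined by that of its atoms, is not covered.
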